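# Generalization of the Max-Sliced Wasserstein Distance without Nets or Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

*Projected Wasserstein distances are used in generative modeling because they can be estimated from few samples. Deshpande et al. made this precise for Gaussians with identity covariance: the sliced and max-sliced Wasserstein-2 distances have polynomial sample complexity, and the Wasserstein-2 distance does not. The difficulty is to control all projection directions at once. We do so by averaging a gradient along great circles, which reduces the problem to one chi-square moment. The proof needs no Gaussian concentration theorem, no covering of the sphere and no bound on the norm of a random matrix. For the max-sliced distance it shows that $O(\epsilon^{-2}(d+m+\log\frac1\epsilon))$ samples give accuracy $\epsilon$ with probability $1-e^{-m}$, which implies the original guarantee.*

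## 1. Introduction

A generative model is trained by minimizing a distance between distributions, but that distance is only ever evaluated on samples. In high dimensions the population and sample values can be far apart. Deshpande *et al.* [6] introduced the max-sliced Wasserstein distance and proved that, for Gaussians in $\mathbb R^d$ with identity covariance, its two values differ by at most $\epsilon$ with probability at least $1-5n^{-8}-e^{-m}$ once the sample size satisfies

$$n\ge C\epsilon^{-2}\left(d\log\tfrac1\epsilon+m\right).\tag{1}$$

Their proof combines variance bounds for order statistics [5], Gaussian concentration, a net of the sphere and an estimate of the largest eigenvalue of a sample covariance matrix.

The shortest later argument we know is that of Niles-Weed and Rigollet [12, Propositions 7 and 8]. It starts from the triangle inequality, as we do, and then uses concentration and a net. It covers many more distributions and gives an expected error of order $n^{-1/4}+\sqrt{d\log n/n}$. To reach Eq. (1) along these lines, one also supplies the Gaussian one-dimensional rate and the eigenvalue estimate. Nietert *et al.* [11] apply concentration and covering to log-concave distributions. Bartl and Mendelson [2, 3] first prove uniform bounds on empirical distribution functions, by VC theory or by chaining. Montanari and Zhou [9] identify the sharp one-sample radius $\sqrt{d/n}$ when $n$ and $d$ grow proportionally.

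Our argument rests on two observations about the estimation error as a function of the direction. First, its *minimum* is small, because orthogonal directions give independent trials. Second, its *oscillation* is small, because its gradient at a fixed direction is conditionally Gaussian. Both observations bound the same moment, and Markov's inequality finishes the proof. Tab. 1 shows what is removed.

| Task | Covering proof of Eq. (1) | This proof |
|---|---|---|
| Mean error in one direction | cited one-dimensional estimates | direct comparison with exponentials |
| Tail in one direction | Gaussian concentration | not needed |
| All directions | covering number, union bound, choice of mesh | one average along great circles |
| Directions off the net | norm of a random matrix | not needed |

Table 1: Ingredients of the max-sliced bound.

The paper makes the following contributions:

- We give an elementary, self-contained proof of the main theorem of [6], with explicit constants (Sec. 3.1).
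- We deduce the guarantee for finitely many random directions (Sec. 3.2). For unit directions we obtain the thresholds stated in [6]. For unnormalized Gaussian directions, the sample size stated there misses a necessary factor of $d$, and we prove a corrected version.

## 2. Background

The Wasserstein-2 distance $W_2(\mu,\nu)$ is the infimum of $(\mathbb E\|x-y\|^2)^{1/2}$ over couplings of $x\sim\mu$ and $y\sim\nu$. Write $\mu^\omega$ for the law of $\omega^Tx$. Let $\tau$ be a probability measure on directions with $r_\tau^2=\int\|\omega\|^2d\tau<\infty$. The projected distances are

$$\text{max-}\tilde W_2(\mu,\nu)=\max_{\|\omega\|=1}W_2(\mu^\omega,\nu^\omega),\qquad 
\tilde W_{2,\tau}(\mu,\nu)=\left[\int W_2^2(\mu^\omega,\nu^\omega)\,d\tau(\omega)\right]^{1/2}.$$

The usual sliced distance takes $\tau$ uniform on the unit sphere, so $r_\tau=1$. Its Gaussian version takes $\tau=\mathcal N(0,I_d)$, so $r_\tau=\sqrt d$.

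On the line, optimal transport is sorting. For $x,y\in\mathbb R^n$, the distance between the empirical distributions of their coordinates is $\rho(x,y)/\sqrt n$, where

$$\rho(x,y)=\|x_{\rm ord}-y_{\rm ord}\|=\min_{\Pi}\|x-\Pi y\|.\tag{2}$$

Here $x_{\rm ord}=(x_{[1]},\dots,x_{[n]})$ is $x$ in decreasing order, and $\Pi$ ranges over permutation matrices. As a minimum of $\sqrt2$-Lipschitz functions, $\rho$ is $\sqrt2$-Lipschitz on $\mathbb R^{2n}$.

The tools we combine are classical. Lemma A.1 below uses Rényi's representation [14] and the Gaussian hazard rate, an idea also used by Boucheron and Thomas [5]. Sharper one-dimensional bounds are in [4]. Lemma A.2 is a form of Dvoretzky's theorem for Lipschitz functions, which Gordon [8] proved by Gaussian comparison and Schechtman [15] by concentration and chaining (see also [1]). Our rate can therefore be derived from known results, and the contribution is the proof. We obtain Lemma A.2 from Morrey's averaging argument [10], in the spirit of Garsia, Rodemich and Rumsey [7], together with the independence of position and velocity that underlies the Maurey–Pisier argument [13]. Both lemmas are proved in full.

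## 3. Analysis of the Projected Distances

Throughout, $\mathcal P=\{\mathcal N(a,I_d)\mid a\in\mathbb R^d\}$. We fix $\mu=\mathcal N(a,I_d)$ and $\nu=\mathcal N(b,I_d)$, and set $\beta=\|a-b\|$. The empirical distributions $\hat\mu,\hat\nu$ come from independent samples of size $n$. The letter $C$ denotes a sufficiently large numerical constant.

### 3.1. Sample complexity

We use the notion of generalization from [6], with the failure probability made explicit.

**Definition 1** *A distance is $\mathcal P$-generalizable if there is a polynomial $g$ such that, for all $d$, all $\mu,\nu\in\mathcal P$, all $0<\epsilon\le\frac12$ and all $n\ge g(d,1/\epsilon)$,*

$$\Pr\big(|{\rm dist}(\hat\mu,\hat\nu)-{\rm dist}(\mu,\nu)|\le\epsilon\big)\ge1-n^{-8}.$$

The main theorem of [6] consists of Claims 1 and 3 there.

**Claim 1** (Deshpande *et al.*) *The max-sliced distance and both versions of the sliced distance are $\mathcal P$-generalizable. The distance $W_2$ is not.*

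We prove it in the following quantitative form.

**Claim 2** *Let $n,d\ge1$ and $m>0$.*

*(a) If $\mu=\nu$, then $W_2(\hat\mu,\hat\nu)>\sqrt d$ with probability at least $1-n^2e^{-d/16}$.*

*(b) With probability at least $1-e^{-m}$,*

$$|\text{max-}\tilde W_2(\hat\mu,\hat\nu)-\text{max-}\tilde W_2(\mu,\nu)|\le100\sqrt{\frac{d+m+\log n}{n}}.$$

*(c) For each fixed $\tau$, with probability at least $1-e^{-m}$,*

$$|\tilde W_{2,\tau}(\hat\mu,\hat\nu)-\tilde W_{2,\tau}(\mu,\nu)|\le100\,r_\tau\sqrt{\frac{1+m+\log n}{n}}.$$

**Proof.** Sec. A of the supplementary material proves all three parts. ∎

To convert these bounds to sample sizes, note that $\log n\le\eta n+\log\frac1\eta$ for every $\eta>0$. Hence

$$n\ge\tfrac1\eta\log\tfrac1\eta\quad\Longrightarrow\quad\tfrac{\log n}{n}\le2\eta.\tag{3}$$

Let $0<\epsilon\le\frac12$ and take $\eta$ to be a small constant multiple of $\epsilon^2$. Then the error in (b) is at most $\epsilon$ whenever

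$$n\ge C\epsilon^{-2}\left(d+m+\log\tfrac1\epsilon\right).\tag{4}$$

Since $d+\log\frac1\epsilon\le3d\log\frac1\epsilon$, this implies the guarantee under Eq. (1), which is Proposition 2.1 in the supplement of [6].

Next take $m=8\log n$. By Eq. (3), the errors in (b) and (c) are at most $\epsilon$ when $r_\tau\le\sqrt d$ and $n\ge Cd\epsilon^{-2}\log\frac d\epsilon$. In contrast, the probability in (a) tends to one as $d\to\infty$ if $n$ is polynomial in $d$. This proves Claim 1.

### 3.2. Finitely many projection directions

In practice $\tau$ is replaced by the empirical distribution $\hat\tau$ of $K$ independent directions drawn from $\tau$, independently of the data.

**Claim 3** *Let $0<\epsilon\le\frac12$ and $K\ge64\beta^2\epsilon^{-2}\log n$. Suppose that either*

*(i) $\tau$ is uniform on the unit sphere and $n\ge C\epsilon^{-2}\log\frac1\epsilon$, or*

*(ii) $\tau=\mathcal N(0,I_d)$, $K\ge16\log n$ and $n\ge Cd\epsilon^{-2}\log\frac d\epsilon$.*

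*Then $|\tilde W_{2,\hat\tau}(\hat\mu,\hat\nu)-\tilde W_{2,\tau}(\mu,\nu)|\le\epsilon$ with probability at least $1-4n^{-8}$.*

**Proof.** The argument is in Sec. B of the supplementary material. ∎

Proposition 2.2 in the supplement of [6] states the dimension-free sample size of (i) for the Gaussian directions of (ii). Its proof, which also takes $K$ at least of order $\log n$, applies an estimate for unit vectors to vectors of length about $\sqrt d$. Sec. B shows that the statement is false as printed. Cases (i) and (ii) repair it by normalizing the directions and by restoring the factor $d$, respectively. Claim 1 is unaffected.

## 4. Conclusion

We proved the generalization theorem for the sliced and max-sliced Wasserstein distances from a variance computation for exponential samples and an average along great circles. One moment inequality gives both the rate and the exponential confidence level, and it avoids the product $d\log\frac1\epsilon$ that comes from a net. The argument uses the independence of orthogonal Gaussian projections, so it does not replace covering methods for the broader families in [2, 11, 12].

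# Supplementary Material

## A. Proof of Claim 2

Write the samples as $a+x^i$ and $b+y^i$, where all $x^i,y^i$ are independent $\mathcal N(0,I_d)$ vectors. Let $X,Y$ be the $n\times d$ matrices with rows $x^i$ and $y^i$. We use the notation $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$ and $H_n=\sum_{j=1}^n1/j\le1+\log n$.

### A.1. The Wasserstein distance

This part is the union bound of [6]. Since $\|x^i-y^j\|^2\sim2\chi^2_d$, Markov's inequality gives

$$\Pr(\|x^i-y^j\|^2\le d)\le e^{d/4}\,\mathbb Ee^{-\chi_d^2/2}=e^{d/4}2^{-d/2}\le e^{-d/16}.$$

So with probability at least $1-n^2e^{-d/16}$, all $n^2$ pairs are more than $\sqrt d$ apart. If $a=b$, every coupling of $\hat\mu$ and $\hat\nu$ then has squared cost greater than $d$. This proves (a). ∎

### A.2. The max-sliced Wasserstein distance

Set $\Delta(\omega)=\rho(X\omega,Y\omega)/\sqrt n$. The distributions $\mu^\omega$ and $\nu^\omega$ are translates, so $W_2(\mu^\omega,\nu^\omega)=|\omega^T(a-b)|$. Sorting commutes with adding a constant, so

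$$W_2(\hat\mu^\omega,\hat\nu^\omega)=\tfrac1{\sqrt n}\left\|(X\omega)_{\rm ord}-(Y\omega)_{\rm ord}+\omega^T(a-b)\mathbf 1\right\|.$$

The triangle inequality now gives, for every $\omega\in\mathbb R^d$,

$$|W_2(\hat\mu^\omega,\hat\nu^\omega)-W_2(\mu^\omega,\nu^\omega)|\le\Delta(\omega).\tag{5}$$

The error in (b) is therefore at most $\max_{\|\omega\|=1}\Delta(\omega)$. We bound it with two lemmas, the first for one direction and the second for all directions.

**Lemma A.1** *For independent $x,y\sim\mathcal N(0,I_n)$, we have $\mathbb E\rho(x,y)^2\le4\pi H_n$.*

**Lemma A.2** *Let $G$ be an $N\times p$ matrix of independent standard Gaussians, with $p\ge2$. If $f:\mathbb R^N\to[0,\infty)$ is $L$-Lipschitz, then*

$$\Big\|\max_{\|\omega\|=1}f(G\omega)\Big\|_{L^{2p}}\le\|f(Ge_1)\|_{L^2}+4\pi L\sqrt{2p}.$$

Take $p=d+\lceil m\rceil$. Form $G$ by stacking $X$ on $Y$ and appending $p-d$ independent Gaussian columns. The extra columns can only increase the maximum. The lemmas, with $f=\rho$ and $L=\sqrt2$, yield

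$$\Big\|\max_{\|\omega\|=1}\Delta(\omega)\Big\|_{L^{2p}}\le\frac{2\sqrt{\pi H_n}+8\pi\sqrt p}{\sqrt n}\le26\sqrt{\frac{H_n+p}{n}}\le50\sqrt{\frac{d+m+\log n}{n}}.\tag{6}$$

The last two steps use Cauchy–Schwarz and $H_n+p\le3(d+m+\log n)$. By Markov's inequality, a random variable exceeds twice its $L^{2p}$ norm with probability at most $4^{-p}\le e^{-m}$. This proves (b). ∎

**Remark:** The term $d/\epsilon^2$ in Eq. (4) is necessary. For $a=b$, the empirical max-sliced distance is at least the distance between the sample means $\bar x,\bar y$, and $\|\bar x-\bar y\|^2\sim\frac2n\chi^2_d$.

### A.3. Proof of Lemma A.1

First let $\xi,\xi'$ be independent vectors, each with $n$ independent standard exponential coordinates. By memorylessness, the gaps $\xi_{[j]}-\xi_{[j+1]}$, with $\xi_{[n+1]}=0$, are independent exponentials of mean $1/j$. Thus

$$\mathbb E\rho(\xi,\xi')^2=2\sum_{k=1}^n{\rm Var}(\xi_{[k]})=2\sum_{k=1}^n\sum_{j=k}^n\frac1{j^2}=2H_n.\tag{7}$$

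Now let $Z\sim\mathcal N(0,1)$ and $\lambda(t)=-\log\Pr(Z>t)$, so that $\lambda(Z)$ and $\lambda(-Z)$ are standard exponentials. The derivative $\lambda'(t)=\mathbb E[Z\mid Z>t]$ is positive and increasing. Hence $\lambda'(t)+\lambda'(-t)\ge\lambda'(0)=\sqrt{2/\pi}$ for all $t$. Integrating between $s$ and $t$ and squaring gives

$$(s-t)^2\le\pi\big(\lambda(s)-\lambda(t)\big)^2+\pi\big(\lambda(-s)-\lambda(-t)\big)^2.$$

Put $s=x_{[k]}$ and $t=y_{[k]}$, and sum over $k$. A monotone map applied to both samples preserves the pairing by rank. By Eq. (7), each of the two sums of squares on the right therefore has expectation $2H_n$. ∎

### A.4. Proof of Lemma A.2

Mollification approximates $f$ uniformly by smooth nonnegative $L$-Lipschitz functions, so we may assume that $f$ is smooth. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^p$. On this sphere set $u(\omega)=f(G\omega)$, let $\nabla_Su$ be the tangential gradient, and define

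$$M=\left(\int\|\nabla_Su\|^{2p}\,d\sigma\right)^{1/(2p)}.$$

**The oscillation.** Fix $G$ and a unit vector $\omega$. Draw $\theta\sim\sigma$, and let $\theta_t$, $0\le t\le1$, travel at constant speed along the shortest arc from $\omega$ to $\theta$. The length $r\le\pi$ of the arc has density $c\sin^{p-2}r$ and is independent of its initial direction.

For $t>0$, concavity of the sine gives $\sin(s/t)\le(\sin s)/t$ on $[0,t\pi]$. So the density of $tr$ satisfies

$$\tfrac ct\sin^{p-2}(s/t)\le t^{-p}\,c\sin^{p-2}s.$$

In other words, the law of $\theta_t$ is at most $t^{-p}\sigma$. By Hölder's inequality, $\mathbb E_\theta\|\nabla_Su(\theta_t)\|\le t^{-1/2}M$. Integrating along the arc,

$$\Big|u(\omega)-\int u\,d\sigma\Big|\le\pi\int_0^1\mathbb E_\theta\|\nabla_Su(\theta_t)\|\,dt\le2\pi M.$$

This holds for every $\omega$, and therefore

$$\max u\le\min u+4\pi M.\tag{8}$$

**The gradient.** Now fix $\omega$ and let $G$ be random. With $Q=I-\omega\omega^T$ we have $\nabla_Su(\omega)=(GQ)^T\nabla f(G\omega)$. The rows of $GQ$ are independent standard Gaussian vectors in $\omega^\perp$, and $GQ$ is independent of $G\omega$. Given $G\omega$, the gradient is thus a standard Gaussian vector in $\omega^\perp$ multiplied by $\|\nabla f(G\omega)\|\le L$. By Fubini's theorem and the AM–GM inequality,

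$$\mathbb EM^{2p}\le L^{2p}\,\mathbb E(\chi^2_{p-1})^p=L^{2p}(p-1)(p+1)\cdots(3p-3)\le L^{2p}(2p)^p.\tag{9}$$

**The minimum.** The values $u(e_1),\dots,u(e_p)$ depend on different columns of $G$, so they are independent and identically distributed. They are also nonnegative. Hence

$$\mathbb E(\min u)^{2p}\le\mathbb E\prod_{j=1}^pu(e_j)^2=\|f(Ge_1)\|_{L^2}^{2p}.\tag{10}$$

Taking $L^{2p}$ norms in Eq. (8) and inserting Eqs. (9) and (10) proves the lemma. ∎

### A.5. The sliced Wasserstein distance

By Eq. (5) and the triangle inequality in $L^2(\tau)$, the error in (c) is at most $T=(\int\Delta^2d\tau)^{1/2}$. For fixed $\omega$, the variable $\Delta(\omega)$ has the law of $\|\omega\|\Delta(e_1)$, and the law of $\Delta(e_1)$ does not depend on $d$. Take $p=1+\lceil m\rceil$. Minkowski's inequality and Eq. (6) in dimension one give

$$\|T\|_{L^{2p}}\le\left(\int\|\Delta(\omega)\|_{L^{2p}}^2\,d\tau\right)^{1/2}\le50\,r_\tau\sqrt{\frac{1+m+\log n}{n}}.$$

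Markov's inequality proves (c), as in Sec. A.2. ∎

## B. Proof of Claim 3

The only new error comes from sampling the directions, and a scalar Chernoff bound controls it. Let $\xi$ have mean $q>0$ and be either chi-square or $[0,1]$-valued. Then

$$\log\mathbb Ee^{t\xi}\le\frac{qt}{1-2t}\qquad\text{for all }t<\tfrac12.$$

Indeed, the left side equals $-\frac q2\log(1-2t)$ in the first case, and is at most $q(e^t-1)\le qt/(1-t)$ in the second.

Let $\bar\xi$ be the average of $K$ independent copies. For $s>0$, apply Markov's inequality to $e^{tK\bar\xi}$ with $t=\frac{s-1}{2s}$. It bounds $\Pr(\bar\xi\ge qs^2)$ when $s>1$, and $\Pr(\bar\xi\le qs^2)$ when $s<1$, by $e^{-Kq(s-1)^2/2}$. Consequently, for each choice of sign,

$$\Pr\left(\pm\big(\bar\xi^{1/2}-q^{1/2}\big)>\sqrt{2m/K}\right)\le e^{-m}.\tag{11}$$

Set $m=8\log n$. If $\beta>0$, apply Eq. (11) to $\xi=(\omega^T(a-b))^2/\beta^2$, which lies in $[0,1]$ in case (i) and is $\chi_1^2$ in case (ii). With probability at least $1-2n^{-8}$,

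$$|\tilde W_{2,\hat\tau}(\mu,\nu)-\tilde W_{2,\tau}(\mu,\nu)|\le\beta\sqrt{2m/K}\le\epsilon/2.$$

If $\beta=0$, the left side is zero.

In case (i) we have $r_{\hat\tau}=1$. In case (ii), Eq. (11) with $\xi=\|\omega\|^2$ gives $r_{\hat\tau}\le\sqrt d+1$ with probability at least $1-n^{-8}$. Finally, condition on the directions and apply Claim 2(c). With probability at least $1-n^{-8}$,

$$|\tilde W_{2,\hat\tau}(\hat\mu,\hat\nu)-\tilde W_{2,\hat\tau}(\mu,\nu)|\le100\,r_{\hat\tau}\sqrt{\frac{1+9\log n}{n}}.$$

Given the bound on $r_{\hat\tau}$, Eq. (3) and the assumption on $n$ make the right side at most $\epsilon/2$ in either case. Adding the two errors and the failure probabilities proves the claim. ∎

**Remark:** The factor $d$ in (ii) cannot be dropped. Let $a=b$, so the population distance is zero, and let $\omega^1,\dots,\omega^K$ be the Gaussian directions. Since $W_2$ is at least the distance between the means,

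$$\tilde W_{2,\hat\tau}(\hat\mu,\hat\nu)^2\ge\frac1K\sum_{k=1}^K\big((\omega^k)^T(\bar x-\bar y)\big)^2\sim\frac{2\chi^2_d}{n}\cdot\frac{\chi^2_K}{K},$$

with independent factors. The right side exceeds a constant multiple of $d/n$ with constant probability. For fixed $n$ and $K$ it tends to infinity in probability as $d\to\infty$, which rules out any dimension-free sample size for unnormalized Gaussian directions.
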